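\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newcommand{\s}{^{\star}}
\newcommand{\nm}[1]{\| #1 \|_2}
\newcommand{\nmsq}[1]{\| #1 \|_2^2}
\newcommand{\nmfsq}[1]{\| #1 \|_F^2}
\newcommand{\nma}[1]{\| #1 \|_{\mathcal A}}
\newcommand{\inn}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ab}{\bar\alpha}
\newcommand{\simi}{\sigma_{\min}}
\newcommand{\Sk}{\mathcal{S}_k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}


\begin{document}

\title[The exact cost of greedy row selection]{On the exact cost of greedy row selection in the Kaczmarz method}
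\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much slower the greedy randomized Kaczmarz (GRK) method can be than the randomized Kaczmarz (RK) method on the same system and from the same initial point. If RK reaches the relative squared error $\varepsilon$ in $T$ steps, then every run of GRK reaches $O(\varepsilon)$ in $T\varepsilon^{-1/p}$ steps, and the exponent cannot be improved. The number $p$ is given by an explicit equation in the threshold, the step-size and the heavy ball momentum parameter; for the usual threshold and no momentum, $1/p\approx3.61$. A tighter threshold strictly improves the exponent, and momentum strictly worsens it. No rule for choosing among the greedy rows avoids a polynomial loss, and the random choice of Bai and Wu is polynomially worse, in the worst case, than taking the largest residual. As a special case we obtain the exact order of convergence of the weak greedy algorithm for every weakness parameter. To our knowledge, the sharp exponent was previously known only for the pure greedy algorithm. The lower bounds come from one explicit positive definite kernel.
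\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a consistent linear system
\begin{equation}\label{equ:problem}
Ax=b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m,
\end{equation}
by projecting the current iterate onto one hyperplane $\inn{a_i,x}=b_i$ at a time. Here $a_1,\dots,a_m$ are the rows of $A$, all assumed nonzero. Let $x\s$ be the solution nearest to the initial point $x^{(0)}$. Strohmer and Vershynin \cite{SV} proved that the \emph{randomized Kaczmarz} (RK) method, which draws row $i$ with probability $\nmsq{a_i}/\nmfsq{A}$, satisfies
\begin{equation}\label{equ:SV}
\E\,\nmsq{x^{(k)}-x\s}\le\Big(1-\frac{\simi^2(A)}{\nmfsq{A}}\Big)^k\nmsq{x^{(0)}-x\s}.
\end{equation}

The \emph{greedy randomized Kaczmarz} (GRK) method of Bai and Wu \cite{BW,BWr} only uses rows with a large residual. With $\varrho_i(x)=|\inn{a_i,x}-b_i|/\nm{a_i}$, it takes the working row from
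\begin{equation}\label{equ:Sk}
\Sk=\Big\{i:\ \varrho_i(x^{(k)})^2\ge\theta\max_{j\in[m]}\varrho_j(x^{(k)})^2+(1-\theta)\frac{\nmsq{Ax^{(k)}-b}}{\Gamma_k}\Big\}.
\end{equation}
The original method has $\theta=\frac12$ and $\Gamma_k=\nmfsq{A}$, and it samples according to
\begin{equation}\label{equ:BWprob}
\operatorname{Prob}(i_k=i)\ \propto\ |\inn{a_i,x^{(k)}}-b_i|^2,\qquad i\in\Sk .
\end{equation}
The value $\theta=1$ gives the maximal residual rule; see \cite{GO,Nut,HM} for this and related rules. Su, Han, Zeng and Xie \cite{SHZX} observed that \eqref{equ:SV} holds for GRK \emph{deterministically}, that is, for every choice of $i_k\in\Sk$. They tightened the threshold by reducing $\Gamma_k$, and they introduced a variant (mGRK) with step-size $\al$ and heavy ball momentum $\be$. Momentum helped in their experiments but made their bound worse, and they left this gap open.

The theoretical case for greedy selection rests on comparing upper bounds of the form \eqref{equ:SV}. Such bounds say little during the first $\nmfsq{A}/\simi^2(A)$ steps, and for an ill-conditioned system this may be the entire computation. In particular they do not tell us whether GRK keeps up with RK on a given problem, nor what the threshold, the random choice and the momentum contribute. For the cyclic rule, the loss against random selection was quantified by Sun and Ye \cite{SY}. For RK itself, bounds on the residual that involve no condition number are studied in \cite{DD}.

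In this paper, we determine the worst-case loss of the greedy rules. Throughout, $0<\theta\le1$, $1\le\al<2$ and $0\le\be<1$. The three parameters act only through the number
\begin{equation}\label{equ:c}
c(\theta)=\frac{(2-\al)\sqrt\theta-2\be}{1-\be}\le 1 .
\end{equation}
When $c(\theta)>0$, we define $\ga\in(0,1.2)$ and $p(\theta)$ by
\begin{equation}\label{equ:p}
\ga\Big(\frac{2+\ga}{1+\ga}\,(1+\ga)^{\frac1{2+\ga}}-1\Big)=c(\theta),\qquad p(\theta)=\frac{\ga}{2+\ga}.
\end{equation}
Suppose that RK, or any other ordering of the rows, reduces the squared error by the factor $\varepsilon$ in $T$ steps. We show (Corollary \ref{cor:compare}) that every run of mGRK from the same initial point satisfies
\begin{equation}\label{equ:main}
\nmsq{x^{(k)}-x\s}\le C\Big(\varepsilon+\Big(\frac Tk\Big)^{p(\theta)}\Big)\nmsq{x^{(0)}-x\s},
\end{equation}
where $C$ depends only on $\theta,\al,\be$. Our main result, Theorem \ref{theo:lower}, gives the following lower bounds.
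\begin{enumerate}[(i)]
\item The exponent $p(\theta)$ is optimal. This holds for every $\theta$ if $\be=0$, and at least for every $\theta>\frac49$ if $\be>0$.
\item There are systems, easy for RK, on which \emph{every} run has squared error at least of order $k^{-p(1)}$. No choice of probabilities on $\Sk$ removes the loss.
\item The original GRK method, with the probabilities \eqref{equ:BWprob}, has a strictly worse exponent than the maximal residual rule.
\end{enumerate}
For $\al=1$, $\be=0$ and $\theta=\frac12$, the worst-case slowdown against RK is thus about $\varepsilon^{-3.61}$ for the worst choice in $\Sk$ and $\varepsilon^{-2.74}$ for the best one.

The closest earlier work is in approximation theory. For $\al=1$ and $\be=0$, a run of GRK is a run of Temlyakov's weak greedy algorithm \cite{Tem} with weakness parameter $t=\sqrt\theta$, and $t=1$ is the pure greedy algorithm, or matching pursuit \cite{MZ}. For $t=1$, DeVore and Temlyakov \cite{DT} bounded the (unsquared) error by $O(k^{-1/6})$. Konyagin and Temlyakov \cite{KT} improved the exponent to $11/62$, and Sil'nichenko \cite{Sil} to $0.182\ldots$. Equation \eqref{equ:p} goes back to \cite{Sil}; see also \cite{NT}. After the lower bounds in \cite{LT,Liv}, Klusowski and Siegel \cite{KS} proved that Sil'nichenko's exponent is sharp for $t=1$, with an arbitrarily small loss in the exponent. For $t<1$ we know of no matching bounds; see \cite{Tem,LT,NT}. We obtain the exact order for every $t$ (Corollary \ref{cor:WGA}), and we also treat over-relaxation and momentum. Our upper bound uses the two-time inequality of \cite{KT,Sil}, and we claim no novelty for its exponent when $\be=0$.

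The lower bounds rest on the following observation. The constructions in \cite{Liv,KS} build the rows one after another. However, whether a sequence of errors $e_k=x^{(k)}-x\s$ can be produced by a greedy method depends only on the Gram matrix $\inn{e_j,e_k}$, much as in performance estimation \cite{DrT}. Asking for equality throughout the proof of the upper bound determines this matrix to leading order, in closed form. A short Fourier computation shows that the resulting kernel is positive definite, and a linear recursion corrects its diagonal so that it describes an exact run.

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $\|A\|_F$ for the Frobenius norm and $\simi(A)$ for the smallest nonzero singular value. For $g$ in the row space of $A$, let
\[
\nma{g}=\min\Big\{\sum_i|y_i|:\ g=\sum_i y_i\frac{a_i}{\nm{a_i}}\Big\}.
\]
We put $e_k=x^{(k)}-x\s$ and $\ab=\al/(1-\be)$. The letter $C$ and the symbol $O(\cdot)$ stand for positive constants that may change from line to line. They depend only on $\theta,\al,\be$ and, in Section 3, on a parameter $\eta$.

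\subsection{Organization}
Section 2 contains the upper bound and the comparison with RK. Section 3 contains the lower bounds. Section 4 lists the exponents for common parameters, and Section 5 states what remains open.

\section{Convergence without a condition number}

Algorithm \ref{algo:main} is the mGRK method of \cite{SHZX}. We let $\Gamma_k$ be any number between $\sum_{i:\varrho_i(x^{(k)})\ne0}\nmsq{a_i}$ and $\nmfsq{A}$, which covers the choices in \cite{BW,BWr,SHZX}. Then $\nmsq{Ax^{(k)}-b}/\Gamma_k\le\max_j\varrho_j(x^{(k)})^2$. Hence $\Sk$ contains every row of maximal residual, and it shrinks as $\theta$ grows. If the residual vanishes we set $\Sk=[m]$. A \emph{run} is any sequence that the algorithm can produce.

\begin{algorithm}[htpb]
\caption{Greedy randomized Kaczmarz method with momentum (mGRK) \cite{SHZX}}\label{algo:main}
\begin{enumerate}
\item[] \textbf{Input:} $A$, $b$, $\theta$, $\al$, $\be$ and $x^{(-1)}=x^{(0)}$. For $k=0,1,\dots$:
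\item[1:] Form the set $\Sk$ in \eqref{equ:Sk}.
\item[2:] Choose $i_k\in\Sk$ by any rule, random or not.
\item[3:] Set $\displaystyle x^{(k+1)}=x^{(k)}-\al\frac{\inn{a_{i_k},x^{(k)}}-b_{i_k}}{\nmsq{a_{i_k}}}a_{i_k}+\be(x^{(k)}-x^{(k-1)})$.
\end{enumerate}
\end{algorithm}

\subsection{The exponent}
For $R\ge1$ and $\ga>0$, define
\begin{equation}\label{equ:Psi}
\la=\big(R(1+\ga)\big)^{\frac1{2+\ga}},\qquad
\Psi_R(\ga)=\ga\min_{x\ge1}\big(x-1+Rx^{-1-\ga}\big)=\ga\Big(\frac{2+\ga}{1+\ga}\la-1\Big).
\end{equation}
The minimum is attained at $x=\la$, and \eqref{equ:p} reads $\Psi_1(\ga)=c(\theta)$. The value $R=\sqrt2$ is needed only for the probabilities \eqref{equ:BWprob}.

\begin{lemma}\label{lem:Psi}
Let $(R,\bar\ga)=(1,1.2)$ or $(\sqrt2,0.87)$. On $(0,\bar\ga]$ the function $\Psi_R$ increases strictly from $0$ to a value in $(1,1.04)$, and
\[
\log(R(1+\ga))<1,\qquad \la<1.41,\qquad \ga\log\la<0.3 .
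\]
If $R=1$, then also $\ga<\la\Psi_1(\ga)$.
\end{lemma}

\begin{proof}
We have $R(1+\ga)<e$. The derivative of $\log\la$ has the sign of $\frac{2+\ga}{1+\ga}-\log(R(1+\ga))$, so $\la$ increases with $\ga$. At $\ga=\bar\ga$, the pair $(\la,\Psi_R)$ equals $(1.279\ldots,1.033\ldots)$ and $(1.403\ldots,1.003\ldots)$, respectively. This gives the bounds on $\la$ and $\ga\log\la$. Since $\la$ is the minimizer in \eqref{equ:Psi},
\[
\Psi_R'(\ga)=\la-1+R\la^{-1-\ga}(1-\ga\log\la)>0 .
\]
Now let $R=1$. Then $\la>\ga$, because $\la>1$ always and $\la\ge2^{1/3}>1.2$ for $\ga\ge1$. By convexity,
\[
\la\Psi_1(\ga)/\ga=\la(\la-1)+\la^{-\ga}\ge1+(\la-\ga)(\la-1)>1 .\qedhere
\]
\end{proof}

\subsection{Deterministic convergence}
Fix a run, and write $t=\sqrt\theta$ and $c=c(\theta)$. Let $d_k=\pm a_{i_k}/\nm{a_{i_k}}$, with the sign for which $r_k:=\inn{d_k,e_k}\ge0$. Put $s_k=\ab r_k$ and $\mu_k=r_k/t$. The only property of $\Sk$ that we need is $\max_j\varrho_j(x^{(k)})\le\mu_k$, that is,
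\begin{equation}\label{equ:dual}
|\inn{g,e_k}|\le\nma{g}\,\mu_k\quad\text{for all $g$ in the row space.}
\end{equation}
As is customary for the heavy ball method \cite{GFJ}, let $z_k=(e_k-\be e_{k-1})/(1-\be)$. Then $z_0=e_0$ and
\begin{equation}\label{equ:z}
z_{k+1}=z_k-s_kd_k,\qquad e_k=(1-\be)z_k+\be e_{k-1}=z_k+\sum_{i<k}\be^{k-i}s_id_i .
\end{equation}
Set $\ell_k=\sum_{i<k}\be^{k-i}s_i$, so that $\nm{e_k-z_k}\le\nma{e_k-z_k}\le\ell_k$. With $r_{-1}:=r_0$, define
\[
\Delta_k=s_k^2+\ell_k^2,\qquad V_k=\nmsq{z_k}+\frac{\ab\be}{(1-\be)t}\,r_{k-1}^2,\qquad W_k=V_k+\frac{c(1-\be)}{2\ab t}\,\ell_k^2 .
\]

\begin{lemma}\label{lem:energy}
If $c>0$, then for all $k\ge0$
\[
V_k-V_{k+1}\ge c\,s_k\mu_k,\qquad W_k-W_{k+1}\ge\Delta_k/C,\qquad \nmsq{e_k}/C\le W_k\le\nmsq{z_k}+C\Delta_k .
\]
\end{lemma}

\begin{proof}
Since $|\inn{d_k,e_{k-1}}|\le r_{k-1}/t$, we have
\[
\begin{aligned}
\nmsq{z_k}-\nmsq{z_{k+1}}&=\frac{\ab}{1-\be}\big((2-\al)r_k^2-2\be r_k\inn{d_k,e_{k-1}}\big)\\
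&\ge\frac{\ab}{1-\be}\Big((2-\al)r_k^2-\frac\be t(r_k^2+r_{k-1}^2)\Big).
\end{aligned}
\]
This is the first inequality. The second follows from it, because $s_k\mu_k=s_k^2/(\ab t)$ and $\ell_{k+1}^2=\be^2(\ell_k+s_k)^2\le\be\ell_k^2+s_k^2/(1-\be)$. For the last two, use $\nm{e_k}\le\nm{z_k}+\ell_k$, and note that $\be s_{k-1}\le\ell_k$ for $k\ge1$.
\end{proof}

The next theorem allows the initial error to be split into a part with a moderate representation by rows and a small remainder.

\begin{theorem}\label{theo:upper}
Suppose that $c(\theta)>0$ and let $p=p(\theta)$. Let $e_0=g+h$ with $g$ in the row space of $A$, and let $B\ge\max\{\nma{g},\nm{e_0}\}$. Then every run of Algorithm \ref{algo:main} satisfies
\[
\nmsq{e_k}\le C\Big(\nmsq{h}+\nm{e_0}^{2-2p}\Big(\frac{B^2}k\Big)^{p}\Big),\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
By scaling we may assume $\nm{e_0}=1$, so that $B\ge1$. Lemma \ref{lem:energy} gives $W_0\le C$ and $\sum_k\Delta_k\le C$; in particular $\mu_k\to0$. Let $H=\nm{h}$, and let $\ga,\la$ be as in \eqref{equ:p} and \eqref{equ:Psi} with $R=1$. We measure time by $\tau_k=B+\sum_{i<k}s_i$, whose limit is $\tau_\infty\le\infty$.

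\emph{Step 1: an inequality between two times.} Let $j\le k$. By \eqref{equ:z}, we have $e_k=e_0-\sum_{i<k}(1-\be^{k-i})s_id_i$. Hence
\[
\nma{e_j-h}\le\tau_j,\qquad\nma{e_j-e_k}\le\tau_k-\tau_j+\ell_j .
\]
Moreover $e_k$ is a convex combination of $e_j,z_{j+1},\dots,z_k$, so $\nm{e_k}\le\sqrt{V_j}+\ell_j$. We insert these bounds and \eqref{equ:dual} into the identity
\[
\nmsq{e_j}=\inn{e_j-h,e_k}+\inn{e_j-e_k,e_j}+\inn{h,e_k}.
\]
By \eqref{equ:dual} we also have $\nmsq{z_j}\le\nmsq{e_j}+2\ell_j\mu_j+\ell_j^2$. The result is
\begin{equation}\label{equ:two}
V_j\le\tau_j\mu_k+(\tau_k-\tau_j)\mu_j+C\Delta_j+H\sqrt{V_j}+H^2 .
\end{equation}

\emph{Step 2: decay in the time $\tau$.} For $\tau\in[\tau_j,\tau_{j+1})$ put
\[
\mu(\tau)=\mu_j,\qquad\Delta(\tau)=\Delta_j,\qquad V(\tau)=V_j-c\mu_j(\tau-\tau_j),
\]
and put $\mu(\tau)=0$ for $\tau\ge\tau_\infty$. By Lemma \ref{lem:energy}, $V$ is nonnegative, has slope $-c\mu$ and only jumps downwards. Thus $c\int_\tau^\infty\mu\le V(\tau)$. Apply \eqref{equ:two} with the index $k$ for which $\la\tau\in[\tau_k,\tau_{k+1})$, or let $k\to\infty$ if $\la\tau\ge\tau_\infty$. Since $\tau_k-\tau_j\le(\la-1)\tau+s_j$ and $V_j\le V(\tau)+C\Delta_j$, we obtain
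\begin{equation}\label{equ:delay}
V(\tau)\le\tau\mu(\la\tau)+(\la-1)\tau\mu(\tau)+D(\tau),\qquad D:=C\Delta+H\sqrt V+2H^2 .
\end{equation}
Let $B\le U<\tau_\infty$. Then
\[
V(U)U^\ga\le V_0B^\ga+\int_B^U\big(\ga V(\tau)\tau^{\ga-1}-c\mu(\tau)\tau^\ga\big)\,d\tau ,
\]
and a change of variables gives
\[
\int_B^U\mu(\la\tau)\tau^\ga\,d\tau\le\la^{-1-\ga}\int_B^{\la U}\mu(\tau)\tau^\ga\,d\tau\le\la^{-1-\ga}\int_B^U\mu(\tau)\tau^\ga\,d\tau+\frac{V(U)U^\ga}{c\la}.
\]
Now use \eqref{equ:delay}. The integrals of $\mu(\tau)\tau^\ga$ cancel, because $\ga(\la-1+\la^{-1-\ga})=c$. What remains is
\[
\Big(1-\frac{\ga}{c\la}\Big)V(U)U^\ga\le V_0B^\ga+\ga\int_B^UD(\tau)\tau^{\ga-1}\,d\tau .
\]
The factor on the left is positive by Lemma \ref{lem:Psi}. The right side increases with $U$, so we may replace $V(U)U^\ga$ by $S=\sup_{B\le\tau\le U}V(\tau)\tau^\ga$.

If $s_j>0$ and $\tau_j\le U$, then $s_j\le C\sqrt{V_j}\le C\sqrt S\,\tau_j^{-\ga/2}$. Also $s_j\le C$, so $\tau_{j+1}\le C\tau_j$. As $\ga<2$ and $\tau_j\ge1$, it follows that
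\[
\int_B^U\Delta(\tau)\tau^{\ga-1}\,d\tau\le C\sum_{\tau_j\le U}\Delta_js_j\tau_j^{\ga-1}\le C\sqrt S .
\]
Therefore $S\le C(B^\ga+\sqrt S+H\sqrt S\,U^{\ga/2}+H^2U^\ga)$, which implies $S\le C(B^\ga+H^2U^\ga)$. Taking $U=\tau_j$ yields
\begin{equation}\label{equ:tau}
V_j\le C(B/\tau_j)^\ga+CH^2\qquad\text{whenever } s_j>0 .
\end{equation}

\emph{Step 3: decay in $k$.} The case $k=j$ of \eqref{equ:two} gives $V_j\le2\tau_j\mu_j+C\Delta_j+3H^2$. We combine this with \eqref{equ:tau} by means of $\min\{\tau_j\mu_j,(B/\tau_j)^\ga\}\le(B\mu_j)^{\ga/(1+\ga)}$; if $s_j=0$, then \eqref{equ:tau} is not needed. Since $\mu_j^2\le C\Delta_j\le C$ and $B\ge1$, there is a constant $C_1$ with
\[
Y_j:=W_j-C_1H^2\le C(B^2\Delta_j)^{\frac{\ga}{2+2\ga}} .
\]
Suppose that $Y_k>0$. As $\frac{2+2\ga}\ga=1+\frac1p$, Lemma \ref{lem:energy} gives $Y_j-Y_{j+1}\ge Y_j^{1+1/p}/(CB^2)$ for $j<k$. By convexity, $Y_{j+1}^{-1/p}-Y_j^{-1/p}\ge1/(CB^2)$. Hence $Y_k\le C(B^2/k)^p$, and this is trivially true if $Y_k\le0$. The theorem follows from $\nmsq{e_k}\le CW_k$.
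\end{proof}

\begin{remark}
Lemma \ref{lem:energy} also gives linear convergence. By \eqref{equ:Sk}, $r_k^2\ge\simi^2(A)\nmsq{e_k}/\nmfsq{A}$, as observed in \cite{SHZX}. Thus $W_k\le C\Delta_k\nmfsq{A}/\simi^2(A)$, and
\[
\nmsq{e_k}\le C\Big(1-\frac{\simi^2(A)}{C\nmfsq{A}}\Big)^k\nmsq{e_0}\qquad\text{for all }\be<\Big(1-\frac\al2\Big)\sqrt\theta .
\]
This range does not depend on $A$, whereas the analysis in \cite{SHZX} needs $\be$ to be at most of order $\simi^2(A)/\nmfsq{A}$.
\end{remark}

\subsection{Iteration complexity}
We now compare mGRK with an arbitrary ordering of the rows. No assumption on the system is needed beyond consistency.

\begin{corollary}\label{cor:compare}
Suppose that $c(\theta)>0$. Assume that some sequence of $T\ge1$ Kaczmarz projections takes $x^{(0)}$ to a point with squared error at most $\varepsilon\nmsq{e_0}$. This holds in particular if RK achieves that error in expectation after $T$ steps. Then every run of Algorithm \ref{algo:main} satisfies \eqref{equ:main}, and hence
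\[
\nmsq{e_k}\le C\varepsilon\nmsq{e_0}\qquad\text{for all }k\ge T\varepsilon^{-1/p(\theta)} .
\]
\end{corollary}

\begin{proof}
Let $h$ be the error after the $T$ projections and let $g=e_0-h$. By Pythagoras' theorem the squared step lengths sum to at most $\nmsq{e_0}$, so $\nma{g}\le\sqrt T\nm{e_0}$. Apply Theorem \ref{theo:upper} with $B=\sqrt T\nm{e_0}$.
\end{proof}

\section{Lower bounds}

In this section, we show that the loss permitted by Corollary \ref{cor:compare} does occur.

\begin{theorem}\label{theo:lower}
Let $\eta>0$. In each of the cases below there is a constant $C$ with the following property. For every $N\ge1$ there exist a consistent system with unit rows and an initial point with $\nm{e_0}=1$ and $\nma{e_0}\le C$, such that the RK iterates $\tilde x^{(k)}$ satisfy
\begin{equation}\label{equ:RKfast}
\E\,\nmsq{\tilde x^{(k)}-x\s}\le\exp\Big(-\frac{k}{CN^\eta}\Big)+\frac1N,\qquad 1\le k\le N,
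\end{equation}
while Algorithm \ref{algo:main} satisfies
\begin{equation}\label{equ:slow}
\nmsq{x^{(k)}-x\s}\ge\frac{k^{-q}}C,\qquad 1\le k\le N,
\end{equation}
in the following sense.
\begin{enumerate}[\rm(i)]
\item If $c(\theta)>0$, and either $\be=0$ or $\sqrt\theta>2/(2+\al)$, then some run satisfies \eqref{equ:slow} with $q=p(\theta)$.
\item If $c(1)>0$ and $\theta\in(0,1]$, then every run satisfies \eqref{equ:slow} with $q=p(1)$.
\item If $\theta=\frac12$, $\al=1$, $\be=0$ and $i_k$ is drawn from \eqref{equ:BWprob}, then \eqref{equ:slow} holds with $q=0.304$, with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\varepsilon$ be a small multiple of $N^{-q}$. Then RK reaches $\varepsilon$ in $O(N^\eta\log N)$ steps, while the greedy method is still above any prescribed multiple of $\varepsilon$ after $N$ steps. As $\eta$ is arbitrary, the slowdown is at least $\varepsilon^{-1/q+o(1)}$. In case {\rm(i)}, therefore, the exponent in Corollary \ref{cor:compare} is optimal, and the order $k^{-p}$ in Theorem \ref{theo:upper} is exact. Case {\rm(ii)} is also sharp, since a row of maximal residual always lies in $\Sk$ and Theorem \ref{theo:upper} applies to that choice with $\theta=1$.
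\end{remark}

\subsection{A positive definite kernel}
Let $R$ and $\ga\le\bar\ga$ be as in Lemma \ref{lem:Psi}, and put
\[
\Lambda=\la+R\la^{-1-\ga}=\frac{2+\ga}{1+\ga}\la=1+\frac{\Psi_R(\ga)}\ga .
\]
For $0<\sigma\le\tau$, define
\[
G_\ga(\sigma,\tau)=G_\ga(\tau,\sigma)=
\begin{cases}
\sigma^{-\ga}(\Lambda-\tau/\sigma),&\tau\le\la\sigma,\\
R\,\sigma\tau^{-1-\ga},&\tau\ge\la\sigma .
\end{cases}
\]
This function is positive and continuous, and it is continuously differentiable off the diagonal.

\begin{lemma}\label{lem:kernel}
Every matrix $(G_\ga(\tau_i,\tau_j))_{i,j}$ is positive semidefinite. Moreover, for $\sigma\ne\tau$,
\[
-\partial_\sigma G_\ga(\sigma,\tau)=\tau^{-1-\ga}\phi(\sigma/\tau),
\]
where $\phi$ is Lipschitz on each side of $1$ and satisfies
\[
-R\le\phi\le1,\qquad\phi(1+)=1,\qquad\phi(1-)=\Psi_R(\ga)-1,\qquad\phi(x)\ge x^{-2-\ga}\ \text{ for }x>1 .
\]
\end{lemma}

\begin{proof}
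Differentiation gives
\[
\phi(x)=\begin{cases}
-R,&0<x\le1/\la,\\
\ga\Lambda x^{-1-\ga}-(1+\ga)x^{-2-\ga},&1/\la\le x<1,\\
\min\{1,(\la/x)^{2+\ga}\},&x>1 .
\end{cases}
\]
Since $\ga\Lambda=\ga+\Psi_R(\ga)<2+\ga$, the middle branch increases from $-R$ to $\Psi_R(\ga)-1$. This proves the claims about $\phi$.

Let $a=1+\ga/2$ and $u_0=\log\la$. Then $G_\ga(\sigma,\tau)=(\sigma\tau)^{-\ga/2}\kappa(\log\tau-\log\sigma)$, where
\[
\kappa(u)=\Lambda e^{\ga|u|/2}-e^{a|u|}\quad(|u|\le u_0),\qquad\kappa(u)=Re^{-a|u|}\quad(|u|\ge u_0).
\]
The derivative $\kappa'$ is continuous except at $0$, and $-2\kappa'(0+)=2-\Psi_R(\ga)$. Away from $0$, the function $a^2\kappa-\kappa''$ equals $(2+\ga)\la e^{\ga|u|/2}$ for $|u|<u_0$ and vanishes for $|u|>u_0$. Hence the Fourier transform of $\kappa$ satisfies
\begin{equation}\label{equ:fourier}
(a^2+\xi^2)\hat\kappa(\xi)=2-\Psi_R(\ga)+2(2+\ga)\la\int_0^{u_0}e^{\ga u/2}\cos(\xi u)\,du .
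\end{equation}
Write $e^{\ga u/2}=1+(e^{\ga u/2}-1)$. Using $\frac{\sin x}x>-0.22$, convexity and $\ga u_0<0.3$, we see that the integral is at least
\[
-0.22\,u_0-\tfrac12(e^{0.15}-1)u_0>-0.31\,u_0 .
\]
By Lemma \ref{lem:Psi}, $(2+\ga)u_0=\log(R(1+\ga))<1$. So the right side of \eqref{equ:fourier} exceeds $0.96-2\cdot1.41\cdot0.31>0$. Thus $\hat\kappa$ is positive and integrable, and Fourier inversion shows that $\kappa$ is a positive definite function.
\end{proof}

\subsection{A slowly converging run}
The following proposition turns the kernel into an exact orbit of the iteration.

\begin{proposition}\label{prop:run}
Let $R\in\{1,\sqrt2\}$, $\eta>0$ and $t\in(0,1]$. Suppose that $c:=c(t^2)>0$, and that either $\be=0$ or $t>2/(2+\al)$. Let $\ga\in(0,\bar\ga)$ solve $\Psi_R(\ga)=c$. Then there exist a constant $C_0\ge1$, numbers $\zeta_k>0$, and unit vectors $e_0,d_*,d_0,d_1,\dots$ in a real Hilbert space, such that the sequence
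\begin{equation}\label{equ:orbit}
e_{-1}=e_0,\qquad e_{k+1}=e_k-\al\inn{d_k,e_k}d_k+\be(e_k-e_{k-1})
\end{equation}
has the following properties for all $k\ge0$.
\begin{enumerate}[\rm(a)]
\item $\inn{d_k,e_k}^2\ge t^2\zeta_k^2\big(1+(k+1)^{-\eta}/C_0\big)$.
\item $-R\zeta_k\le\inn{d_j,e_k}\le\zeta_k$ for $j\ne k$. If $t=1$, then also $\inn{d_j,e_k}\ge0$ for $j>k$.
\item $\inn{d_*,e_k}=R\zeta_k$ and $0<\inn{e_0,e_k}\le C_0\zeta_k$.
\item $\nmsq{e_k}\ge(k+1)^{-\ga/(2+\ga)}/C_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We normalize $e_0$ only at the end. Let $L\ge2$ be the least integer with $(2+(L-1)\al)t>2$. Note that $L=2$ if $\be>0$ or $t=1$.

\emph{Step 1: the grid.} To create a little slack, we add a kernel that decays slightly faster. Fix $\ga'\in(\ga,\bar\ga]$ with $\ga'-\ga\le\eta$, and set
\[
G=G_\ga+G_{\ga'},\qquad M(\tau)=\tau^{-1-\ga}+\tau^{-1-\ga'} .
\]
For a large number $\tau_0$, define
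\[
M_k=M(\tau_k),\qquad\tau_{k+1}=\tau_k+M_k,\qquad\delta_k=\frac{M_k}{\tau_k},\qquad\rho_k=(\Psi_R(\ga')-c)\frac{\tau_k^{-1-\ga'}}{M_k}>0 .
\]
Here $\delta_k$ measures the discretization error and $\rho_k$ the slack. They are of order $\tau_k^{-2-\ga}$ and $\tau_k^{\ga-\ga'}$, respectively. So $\rho_k$ and $\delta_k/\rho_k$ tend to zero uniformly in $k$ as $\tau_0\to\infty$. In Steps 1--4, all constants are independent of $k$ and $\tau_0$, and $\tau_0$ is taken sufficiently large.

From $k$ to $k+1$, each of $\tau_k,M_k,\delta_k,\rho_k$ changes by a factor $1+O(\delta_k)$. Let $X_k$ be a fixed product of these quantities and let $0\le\vartheta<1$. Then $X_{k+1}\ge\frac{1+\vartheta}2X_k$, and induction shows that for any real sequence $(y_k)$,
\begin{equation}\label{equ:stable}
y_{k_0}\le CX_{k_0},\quad y_{k+1}\le\vartheta y_k+CX_k\ \ (k\ge k_0)\quad\Longrightarrow\quad y_k\le\frac{2C}{1-\vartheta}X_k\ \ (k\ge k_0).
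\end{equation}

\emph{Step 2: an approximate orbit.} Put $\tau_{-1}=\tau_0/2$. By Lemma \ref{lem:kernel} there are vectors $E_{-1},E_0,E_1,\dots$ in a Hilbert space with $\inn{E_i,E_j}=G(\tau_i,\tau_j)$. Let $v=E_{-1}/(R\tau_{-1})$. Since $\la<2$ for both kernels, $\inn{v,E_i}=M_i$ for $i\ge0$. Write $c_k=c+\rho_k$. Integrating $-\partial_\sigma G(\sigma,\tau_i)$ over $[\tau_j,\tau_{j+1}]$, we obtain from Lemma \ref{lem:kernel}, for $i,j\ge0$,
\begin{gather}
-RM_jM_i\le\inn{E_j-E_{j+1},E_i}\le M_jM_i,\label{equ:E1}\\
\inn{E_j-E_{j+1},E_i}\ge M_{j+1}^2\,\tau_i/\tau_{j+1}\qquad(j\ge i),\label{equ:E2}
\end{gather}
and, for $k\le i,j\le k+L$,
\begin{equation}\label{equ:E3}
\inn{E_j-E_{j+1},E_i}=\begin{cases}(1+O(\delta_k))M_k^2,&j\ge i,\\ (c_k-1+O(\delta_k))M_k^2,&j<i .\end{cases}
\end{equation}
Define the convex weights $\pi_{k,0}=\be^k$ and $\pi_{k,i}=(1-\be)\be^{k-i}$ for $1\le i\le k$, with $0^0=1$, and let
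\[
\bar z_k=\frac1L\sum_{l=0}^{L-1}E_{k+l},\qquad\bar u_k=\bar z_k-\bar z_{k+1},\qquad\bar e_k=\sum_{i=0}^k\pi_{k,i}\bar z_i .
\]
Thus $\bar e_k=(1-\be)\bar z_k+\be\bar e_{k-1}$ for $k\ge1$. As $M_j$ decreases, \eqref{equ:E1} gives
\begin{equation}\label{equ:barbound}
-RM_j\inn{v,\bar z_i}\le\inn{\bar u_j,\bar z_i}\le M_j\inn{v,\bar z_i}.
\end{equation}
We have $\inn{v,\bar z_k}=(1+O(\delta_k))M_k$. By \eqref{equ:stable} with $\vartheta=\be$, it follows that
\begin{equation}\label{equ:avg}
\inn{v,\bar e_k}=(1+O(\delta_k))M_k,\qquad\sum_i\pi_{k,i}\tau_i=(1+O(\delta_k))\tau_k .
\end{equation}
Let $P_k=\frac{c_k}2+\frac{2-c_k}{2L}$. Counting the two kinds of pairs in \eqref{equ:E3}, we find, up to errors $O(\delta_kM_k^2)$,
\begin{equation}\label{equ:near}
\inn{\bar u_k,\bar z_k}=P_kM_k^2,\qquad\inn{\bar u_k,\bar z_{k+1}}=(c_k-P_k)M_k^2,\qquad\nmsq{\bar u_k}=\frac{2-c_k}LM_k^2 .
\end{equation}
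If $L=2$ and $k\ge1$, then \eqref{equ:E2} and \eqref{equ:barbound} give
\[
\frac{M_{k+2}^2}{\tau_{k+2}}\sum_i\pi_{k-1,i}\tau_i\le\inn{\bar u_k,\bar e_{k-1}}\le M_k\inn{v,\bar e_{k-1}},
\]
and both bounds are $(1+O(\delta_k))M_k^2$ by \eqref{equ:avg}. Put $k_0=0$ if $\be=0$, and $k_0=1$ otherwise. In both cases,
\begin{equation}\label{equ:ue}
\inn{\bar u_k,\bar e_k}=\big((1-\be)P_k+\be+O(\delta_k)\big)M_k^2\qquad(k\ge k_0).
\end{equation}

\emph{Step 3: correction of the diagonal.} Take orthonormal vectors $w_0,w_1,\dots$ orthogonal to all $E_i$. For numbers $\nu_k>0$ to be determined, set
\[
z_k=\bar z_k+\sqrt{\nu_k}\,w_k,\qquad u_k=z_k-z_{k+1},\qquad e_k=\sum_{i=0}^k\pi_{k,i}z_i,\qquad d_k=\frac{u_k}{\nm{u_k}} .
\]
Then $(1-\be)z_k=e_k-\be e_{k-1}$. So \eqref{equ:orbit} holds as soon as $\nmsq{u_k}=\ab\inn{u_k,e_k}$ for all $k$, that is,
\begin{equation}\label{equ:nu}
\nmsq{\bar u_k}+\nu_k+\nu_{k+1}=\ab\big(\inn{\bar u_k,\bar e_k}+\pi_{k,k}\nu_k\big).
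\end{equation}
This recursion is linear in $\nu$, and we must find a positive solution. Let
\[
t_k=t+\frac{1-\be}{2-\al}\rho_k,\qquad n_k=\frac12\Big(\ab t_k-\frac{2-c_k}L\Big)\ge\frac{(2+(L-1)\al)t-2}{2L(1-\be)}>0 .
\]
Since $c_k=((2-\al)t_k-2\be)/(1-\be)$, we have
\begin{equation}\label{equ:Pn}
P_k+n_k=\frac{t_k-\be}{1-\be}.
\end{equation}
Write $\nu_k=n_kM_k^2+y_k$. By \eqref{equ:near}, the left side of \eqref{equ:nu} is
\begin{equation}\label{equ:ulen}
\nmsq{u_k}=\ab t_kM_k^2+y_k+y_{k+1}+O(\delta_kM_k^2).
\end{equation}
For $k\ge k_0$, by \eqref{equ:ue} and \eqref{equ:Pn}, the right side is $\ab t_kM_k^2+\al y_k+O(\delta_kM_k^2)$. Neither error term depends on $y$. Choose $y_{k_0}=\rho_{k_0}M_{k_0}^2$ and solve \eqref{equ:nu} forwards. Then
\[
y_{k+1}=(\al-1)y_k+O(\delta_kM_k^2),\qquad 0\le\al-1<1 .
\]
Applying \eqref{equ:stable} to $y_k$ and to $-y_k$, we get
\begin{equation}\label{equ:y}
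-C\delta_kM_k^2\le y_k\le C\rho_kM_k^2\qquad(k\ge k_0).
\end{equation}
Hence, for $k\ge k_0$, we have $\nu_k>0$ and
\begin{equation}\label{equ:long}
\nmsq{u_k}\ge\ab tM_k^2\,(1+\rho_k/C).
\end{equation}

If $\be>0$, the equation with $k=0$ remains, and we solve it for $y_0$. Now $\pi_{0,0}=1$ and $\bar e_0=\bar z_0$, so by \eqref{equ:near}, \eqref{equ:Pn} and \eqref{equ:ulen} it reads
\[
(\ab-1)y_0=\frac{\ab\be(1-t_0)}{1-\be}M_0^2+y_1+O(\delta_0M_0^2).
\]
Here $\ab>1$, and $y_1=\rho_1M_1^2$ dominates the error term. With $\chi=\be/(\al-1+\be)\in(0,1]$, this gives $y_0\ge\ab\chi(1-t_0)M_0^2\ge-C\rho_0M_0^2$. Thus $\nu_0>0$. By \eqref{equ:ulen},
\[
\nmsq{u_0}\ge\big(\ab((1-\chi)t_0+\chi)+\tfrac12\rho_0\big)M_0^2\ge\big(\ab t+\tfrac12\rho_0\big)M_0^2 .
\]
So \eqref{equ:orbit} and \eqref{equ:long} hold for all $k\ge0$.

\emph{Step 4: the other residuals.} We claim that
\begin{equation}\label{equ:cross}
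-RM_j\inn{v,e_k}\le\inn{u_j,e_k}\le M_j\inn{v,e_k}\qquad(j\ne k).
\end{equation}
The correction does not change inner products with $v$. It adds $\nu_j$ to $\inn{\bar u_j,\bar z_j}$ and $-\nu_{j+1}$ to $\inn{\bar u_j,\bar z_{j+1}}$, and leaves every other $\inn{\bar u_j,\bar z_i}$ unchanged. By \eqref{equ:near}, \eqref{equ:Pn} and \eqref{equ:y},
\[
\inn{u_j,z_{j+1}}=(c_j-P_j-n_j+O(\rho_j))M_j^2\ge(c-1-C\rho_j)M_j^2 .
\]
Since $c>0$, this is at least $-RM_j\inn{v,z_{j+1}}$. Thus the lower bound in \eqref{equ:barbound} holds for every $\inn{u_j,z_i}$. Averaging over $i$ gives the lower bound in \eqref{equ:cross}.

For the upper bound there are three cases.
\begin{itemize}
\item If $j>k$, then $\inn{u_j,e_k}=\inn{\bar u_j,\bar e_k}$, and \eqref{equ:barbound} applies. If $L=2$, this number is also nonnegative by \eqref{equ:E2}.
\item If $1\le j<k$, then $\inn{u_j,e_k}=\inn{\bar u_j,\bar e_k}+\pi_{k,j+1}(\be\nu_j-\nu_{j+1})$. The last term is nonpositive, because $\nu_{j+1}/\nu_j=1+O(\rho_j)$. So \eqref{equ:barbound} applies again.
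\item If $j=0<k$, write $e_k=\be^{k-1}e_1+\sum_{i=2}^k\pi_{k,i}z_i$. By \eqref{equ:orbit}, $\inn{u_0,e_1}=(1-\al)\inn{u_0,e_0}\le0\le M_0\inn{v,e_1}$. The terms with $i\ge2$ obey \eqref{equ:barbound}.
\end{itemize}

\emph{Step 5: conclusion.} Fix $\tau_0$ so large that all of the above holds and $R^2\nmsq{v}\le\ab t$. This is possible since $\nm{v}\to0$ as $\tau_0\to\infty$. The increments of $\tau_k^{2+\ga}$ lie between two positive constants, so $\tau_k$ is of order $(k+1)^{1/(2+\ga)}$. In particular $\rho_k\ge(k+1)^{-\eta}/C$.

Put $\zeta_k=\inn{v,e_k}/\sqrt{\ab t}$. As $\inn{d_k,e_k}=\nm{u_k}/\ab$, property (a) follows from \eqref{equ:long} and \eqref{equ:avg}. Property (b) follows from Step 4 and $\nm{u_j}\ge\sqrt{\ab t}\,M_j$.

To obtain $d_*$, complete $Rv/\sqrt{\ab t}$ to a unit vector by a component orthogonal to all $E_i$ and $w_i$. Integrating the derivative bound of Lemma \ref{lem:kernel} from $\sigma=0$ gives $0<G(\sigma,\tau)\le R\sigma M(\tau)$. Hence
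\[
0<\inn{e_0,e_k}\le R\tau_L\inn{v,e_k}+\be^k\nu_0 ,
\]
and (c) follows because $\inn{v,e_k}\ge\be^k\inn{v,e_0}$. Finally, since $G>0$,
\[
\nmsq{e_k}\ge\nmsq{\bar e_k}\ge\frac{(1-\be)^2}{L^2}G(\tau_k,\tau_k)\ge\tau_k^{-\ga}/C,
\]
which is (d). Dividing all $e_k$ and $\zeta_k$ by $\nm{e_0}$ completes the proof.
\end{proof}

\subsection{Proof of the main theorem}
It remains to place the orbit in a finite system on which RK is fast, and to control the average term in \eqref{equ:Sk}.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Apply Proposition \ref{prop:run} with $(R,t)$ equal to $(1,\sqrt\theta)$, $(1,1)$ and $(\sqrt2,1)$ in cases (i), (ii) and (iii), respectively. The exponent $\ga/(2+\ga)$ is $p(\theta)$ in (i) and $p(1)$ in (ii), and it is less than $0.87/2.87<0.304$ in (iii). By (d), it suffices for \eqref{equ:slow} that the algorithm selects $d_0,\dots,d_{N-1}$ in this order.

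Put $\xi=N^{-\eta}/C_0$ and $r_k=\inn{d_k,e_k}$. Then $r_k^2\ge t^2(1+\xi)\zeta_k^2$ for $k<N$. Let $w$ be a unit vector orthogonal to all vectors of the proposition, and let
\[
f_\pm(s)=s\,e_0\pm\sqrt{1-s^2}\,w,\qquad s_0=\frac1{2C_0},\qquad s_1=s_0\sqrt{\theta\xi}.
\]
By (c), $0<\inn{f_\pm(s),e_k}\le sC_0\zeta_k$ for $0<s\le1$. The system has $b=0$ and two groups of rows, which we call light and heavy.
\begin{itemize}
\item The light rows are $f_\pm(s_0)$, $d_*$ and $d_0,\dots,d_{N-1}$. In case (iii), $d_k$ is repeated $Q^{k+1}$ times, where $Q=2N^2+1$. Let $m_0$ be the number of light rows.
\item In cases (i) and (iii), the heavy rows are $K$ copies of each of $f_\pm(s_1)$. In case (ii), they are $K$ copies of each of $f_\pm(s_0)$ and $JK$ copies of $d_*$, where $J=\lceil3/(\theta\xi)\rceil$.
\end{itemize}
Here $K$ is any integer with $K\ge m_0\max\{N^2,2/(\theta\xi)\}$. Identify the span of the rows with $\mathbb R^n$, and take $x^{(0)}=e_0$. Since $e_0=(f_+(s_0)+f_-(s_0))/(2s_0)$, we have $x\s=0$ and $\nma{e_0}\le2C_0$.

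\emph{The RK method.} Let $A'$ be the matrix of heavy rows; its row space contains $e_0$. In cases (i) and (iii), $\nmfsq{A'}/\simi^2(A')=s_1^{-2}\le CN^\eta$. In case (ii), the three distinct heavy rows do not depend on $N$, so this ratio is at most $C(J+2)\le CN^\eta$. With probability at least $1-Nm_0/K\ge1-1/N$, the first $N$ steps of RK use only heavy rows. Conditioned on this event they are the steps of RK for $A'$. The error never exceeds $1$, so \eqref{equ:SV} gives \eqref{equ:RKfast}.

\emph{The greedy method.} Suppose that the algorithm has followed \eqref{equ:orbit} up to time $k<N$. Let $\Theta_k$ denote the threshold in \eqref{equ:Sk}. By (b) and (c), every row other than the copies of $d_k$ has residual at most $R\zeta_k$ in absolute value.

In cases (i) and (iii), the row $d_k$ belongs to $\Sk$. This is clear if its residual is maximal. Otherwise all residuals are at most $R\zeta_k$. The heavy rows have nonzero residuals, so $\Gamma_k\ge2K$. Since $\theta R^2=t^2$,
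\[
\Theta_k\le\Big(\theta R^2+\frac{m_0R^2}{2K}+\frac{\theta\xi}4\Big)\zeta_k^2\le t^2(1+\xi)\zeta_k^2\le r_k^2 .
\]
This proves (i).

In case (ii), the copies of $d_*$ make up a fraction at least $1-3/J\ge1-\theta\xi$ of all rows, and their residual is $\zeta_k$. Therefore
\[
\Theta_k\ge\big(\theta(1+\xi)+(1-\theta)(1-\theta\xi)\big)\zeta_k^2>\zeta_k^2 .
\]
So $d_k$ is the only row in $\Sk$, which proves (ii).

In case (iii), the residual of $d_*$ is $\sqrt2\zeta_k$, so again $\Theta_k>\zeta_k^2$. This excludes all rows $f_\pm$ and, by (b), all $d_j$ with $j>k$. The remaining competitors of $d_k$ have squared residual at most $2r_k^2$. Under \eqref{equ:BWprob}, the probability of not selecting a copy of $d_k$ is thus at most
\[
\frac{2(1+Q+\dots+Q^k)}{Q^{k+1}}\le\frac2{Q-1}=\frac1{N^2}.
\]
A union bound over $k<N$ proves (iii).
\end{proof}

We record the consequence for greedy approximation. Let $\mathcal D$ be a set of unit vectors in a real Hilbert space, and let $A_1(\mathcal D)$ be the closed convex hull of $\mathcal D\cup(-\mathcal D)$. Given $f_0$, the weak greedy algorithm with parameter $t$ picks any $d_k\in\mathcal D$ with $|\inn{d_k,f_k}|\ge t\sup_{d\in\mathcal D}|\inn{d,f_k}|$ and sets $f_{k+1}=f_k-\inn{d_k,f_k}d_k$.

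\begin{corollary}\label{cor:WGA}
Let $0<t\le1$ and let $\ga\in(0,1.2)$ solve $\Psi_1(\ga)=t$. There is a constant $C_t$ such that for all $k\ge1$,
\[
C_t^{-1}\,k^{-\frac{\ga}{2(2+\ga)}}\le\sup\|f_k\|\le C_t\,k^{-\frac{\ga}{2(2+\ga)}},
\]
where the supremum is over all $\mathcal D$, all $f_0\in A_1(\mathcal D)$ and all runs. A single run attains the lower bound for all $k$.
\end{corollary}

\begin{proof}
Take $\al=1$ and $\be=0$, so that $c(t^2)=t$. The proof of Theorem \ref{theo:upper} uses only \eqref{equ:dual} and \eqref{equ:z}. It therefore applies with $\nma{\cdot}$ the gauge of $A_1(\mathcal D)$, $h=0$ and $B=1$, and gives the upper bound. For the lower bound, use Proposition \ref{prop:run} with $R=1$. Let $\mathcal D$ consist of all $d_k$ and the two vectors $f_\pm(s_0)$ above, and let $f_0=s_0e_0$.
\end{proof}

\section{Numerical values of the exponents}

Table \ref{table1} evaluates \eqref{equ:c} and \eqref{equ:p} for $\al=1$. The momentum parameters are among those used in the experiments of \cite{SHZX}. Every line is covered by Theorem \ref{theo:lower}(i), so the last column is the exact exponent of the worst-case slowdown against RK, up to rounding.

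\begin{table}[htpb]
\renewcommand\arraystretch{1.2}
\caption{Worst-case exponents of Algorithm \ref{algo:main} with $\al=1$.}\label{table1}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\theta$ & $\be$ & $c(\theta)$ & $\ga$ & $p(\theta)$ & $1/p(\theta)$\\
\hline
$1$ & $0$ & $1$ & $1.152$ & $0.366$ & $2.74$\\
$1$ & $0.4$ & $0.333$ & $0.341$ & $0.145$ & $6.87$\\
$1/2$ & $0$ & $0.707$ & $0.765$ & $0.277$ & $3.61$\\
$1/2$ & $0.1$ & $0.563$ & $0.595$ & $0.229$ & $4.36$\\
$1/2$ & $0.3$ & $0.153$ & $0.154$ & $0.071$ & $14.0$\\
\hline
\end{tabular}
\end{table}

By \eqref{equ:c} and Lemma \ref{lem:Psi}, $p(\theta)$ increases strictly with $\theta$ and decreases strictly with $\al$ and $\be$. It tends to zero as $\be$ approaches $(1-\frac\al2)\sqrt\theta$. The pair $\theta=\frac12$, $\be=0.4$, which performs well in \cite{SHZX}, lies beyond this limit, and for it \eqref{equ:main} fails with every positive exponent. Indeed, a run with threshold parameter $\theta'>0.64$ is also a run with $\theta=\frac12$, Theorem \ref{theo:lower}(i) applies to $\theta'$, and $p(\theta')\to0$ as $\theta'\downarrow0.64$.

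\section{Concluding remarks}

We have determined the exponent of the largest possible loss of greedy row selection against random selection, and its dependence on the threshold, the step-size and the momentum. These are worst-case statements about ill-conditioned systems. They are consistent with the gains of GRK and mGRK seen in experiments, and they do not decide whether momentum improves the asymptotic linear rate for a fixed matrix. They do show that momentum, in the range covered by Theorem \ref{theo:lower}, makes the best guarantee of the form \eqref{equ:main} strictly worse.

Three cases remain open. For the probabilities \eqref{equ:BWprob} with $\theta=\frac12$, we locate the exponent only between $0.276$ and $0.304$. For $\be>0$ and $\sqrt\theta\le2/(2+\al)$, we do not know whether $p(\theta)$ is sharp. Finally, we have not treated under-relaxation $\al<1$, for which $c(\theta)$ can be close to $2$. The right side of \eqref{equ:fourier} then takes negative values, so that case cannot be settled by the same kernel.

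\end{document}
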